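# Comparison with Independent Sampling and Simultaneous Limit Theorems for the Kernel Conditional Hazard Estimator with Quasi-Associated Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimator of the conditional hazard function at a fixed value of a Hilbert-valued covariate, on a compact time interval, for a stationary quasi-associated sample. We assume Hölder smoothness, regular compactly supported kernels, sufficiently fast polynomial decay of the covariances, and bounds on the probabilities that observations fall near the covariate value. Let $N$ be the local sample size and $L$ the logarithm of the inverse time bandwidth. If $N/L\to\infty$, the probability that the whole estimated curve stays in a deterministic band is asymptotically the same as for independent data, uniformly over bounded bands. Pointwise asymptotic normality needs only $N\to\infty$. Under undersmoothing and $N/L\to\infty$, a computable statistic of likelihood ratio type has a Gumbel limit, which gives simultaneous confidence bands of asymptotically exact level. The condition $N/L\to\infty$ is necessary for uniform consistency. Within this range, the usual standardized error has the classical Gumbel limit if and only if $N/L^3\to\infty$.

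**Keywords:** conditional hazard function; kernel method; quasi-associated functional data; maximal deviation; simultaneous confidence bands

**MSC:** 62G05; 62G15; 62G20; 60G70

## 1. Introduction

Many studies record a curve together with a duration, and successive records are often dependent. The conditional hazard function describes how the risk evolves given the curve. Ferraty and Vieu [2] give the general theory of kernel smoothing with functional covariates, and Ferraty, Rabhi and Vieu [3] treat the hazard function.

Quasi-association, studied by Bulinski and Suquet [4] and extended to Hilbert spaces by Douge [5], controls dependence through covariances alone. Under this condition, Daoudi, Mechab and Chikr Elmezouar [6] and Daoudi, Chikr Elmezouar and Alshahrani [7] studied conditional hazard estimators. The closest work is that of Belguerna et al. [1]. It gives asymptotic normality at one time point, assuming exponentially decaying covariances, joint small-ball probabilities of the same order as under independence, and a local sample size $N\gg\log^5n$.

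A pointwise theorem does not give the probability that a band covers the hazard curve. Simultaneous theory for kernel estimators goes back to Bickel and Rosenblatt [8], and Liu and Wu [9] extended it to real-valued time series. Musta and Patilea [10] recently built anytime-valid bands for the conditional hazard from independent data with finite-dimensional covariates. We know of no published simultaneous limit theorem for the hazard estimator with quasi-associated functional data.

This paper passes from one time point to the whole curve. Under the assumptions of Section 3.1, Theorem 1 compares all bounded bands with their counterparts under independent sampling. It uses no Gaussian approximation, so it applies when $N$ grows very slowly. Theorem 2 deduces pointwise normality with polynomial covariance decay, a weaker condition on joint small balls, and $N\to\infty$. Theorem 3 gives, under undersmoothing, the limit law of the maximal deviation for all bandwidths that make the estimator uniformly consistent.

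Several ideas in the proofs are borrowed. Lindeberg's method under weak dependence follows Coulon-Prieur and Doukhan [11]. Smoothing a maximum and using anti-concentration follows Chernozhukov, Chetverikov and Kato [12,13]. The use of exponential tilting for maxima of smoothed Poisson processes comes from Rabinowitz and Siegmund [14], Siegmund and Yakir [15] and Chan [16]. The reciprocal sojourn time formula appears in Aldous [17].

Section 2 presents the model, Section 3 the assumptions and results, and Section 4 the confidence bounds and an example. Section 5 concludes. The lemmas are proved in Appendices A and B.

## 2. The Model

Let $Z_i=(S_i,T_i)$, $i\in\mathbb Z$, be strictly stationary with values in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Fix $s\in\mathcal H$ and an interval $\mathcal S=[t_0,t_1]$ of length $|\mathcal S|>0$. Let $G^x$ and $g^x$ be the conditional distribution function and density of $T_0$ given $S_0=x$. The target is
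$$\lambda^s(t)=\frac{g^s(t)}{1-G^s(t)} .$$

Let $K$ be a kernel and $H$ a distribution function with density $k=H'$. We write $h=\theta_K$ and $b=\theta_H$ for the bandwidths of [1], and put
$$R_i=\|S_i-s\|,\quad W_i=K(R_i/h),\quad \phi_s(r)=\mathbb P(R_0\le r),\quad \phi=\phi_s(h),$$
$$N=nb\phi,\qquad L=\log(1/b).$$
With
$$A(t)=\sum_{i=1}^nW_i\,k\Big(\frac{t-T_i}b\Big),\qquad B(t)=\sum_{i=1}^nW_i\Big\{1-H\Big(\frac{t-T_i}b\Big)\Big\},$$
the estimators are
$$\widehat\lambda^s(t)=\frac{A(t)}{bB(t)},\qquad 1-\widehat G^s(t)=\frac{B(t)}{\sum_iW_i},$$
where a ratio with zero denominator is set to zero. The smoothed target and the bias are
$$\lambda_n(t)=\frac{\mathbb EA(t)}{b\,\mathbb EB(t)},\qquad \mathrm{Bias}_n=\sup_{\mathcal S}|\lambda_n-\lambda^s|.$$
We also use
$$\omega_q=\frac{\mathbb EW_0^q}{\phi},\quad \kappa_q=\int k^q,\quad v_q=\omega_q\kappa_q,\quad \Theta^2=\frac1{\kappa_2}\int k'^2,\quad \sigma_n^2(t)=\frac{v_2\lambda^s(t)}{\omega_1^2(1-G^s(t))}.$$
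The $\omega_q$ depend on $n$ and need not converge.

Fix an orthonormal basis $(e_u)_{u\ge1}$. Put $Z_i^0=T_i$, $Z_i^u=\langle S_i,e_u\rangle$, and
$$\chi_{i,j}=\sum_{u,u'\ge0}|\mathrm{Cov}(Z_i^u,Z_j^{u'})|,\qquad \chi_r=\sum_{|j|\ge r}\chi_{0,j}.$$

**Definition 1** ([4,5])**.** The sequence is quasi-associated if, for disjoint finite sets $I_1,I_2$ and Lipschitz functions $f_1,f_2$ of finitely many coordinates,
$$|\mathrm{Cov}(f_1(Z_i,i\in I_1),f_2(Z_j,j\in I_2))|\le \mathrm{Lip}(f_1)\,\mathrm{Lip}(f_2)\sum_{i\in I_1}\sum_{j\in I_2}\chi_{i,j}.\tag{1}$$
The Lipschitz constants refer to the $\ell^1$ norm of the coordinates.

We use only (1). By projection and dominated convergence, it extends to bounded functions that are Lipschitz for the distance $\sum_i(\|S_i-S_i'\|+|T_i-T_i'|)$.

We denote by $\mathbb P^*$ the law of $n$ independent copies of $Z_0$, and by $\mathbb P^\circ$ that of a Poisson($n$) number of copies. Our statistics involve only the observations with $R_i\le h$. The Binomial$(n,\phi)$ and Poisson$(n\phi)$ laws are within $\phi$ in total variation [18]. Hence
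$$|\mathbb P^*(E)-\mathbb P^\circ(E)|\le\phi\tag{2}$$
for every event $E$ determined by these observations.

## 3. Main Results

### 3.1. Assumptions

The letters $c,C$ denote positive constants that may change from line to line.

**(A1)** $\phi_s(r)>0$ for $r>0$, and $\phi_s(r)\to0$ as $r\to0$.

**(A2)** $g^s>0$ and $G^s<1$ on $\mathcal S$. There are $\gamma_1,\gamma_2>0$ such that, for $x$ near $s$ and $t,t'$ in a neighborhood of $\mathcal S$,
$$|g^x(t)-g^s(t)|+|G^x(t)-G^s(t)|\le C\|x-s\|^{\gamma_1},\qquad |g^s(t)-g^s(t')|\le C|t-t'|^{\gamma_2}.$$

**(A3)** $k$ is a Lipschitz probability density vanishing outside $[-1,1]$. The kernel $K:[0,\infty)\to[0,1]$ is Lipschitz on $[0,1]$ and vanishes on $(1,\infty)$, and $\liminf_n\omega_1>0$.

**(A4)** $h\to0$, $b\to0$ and $N\to\infty$. For some $\nu\ge1$ we have $h\ge n^{-\nu}$ and, if $K(1)>0$,
$$n\{\phi_s(h)-\phi_s(h-n^{-\nu})\}\to0 .$$

**(A5)** There are $\rho_n\ge\phi$ and $\gamma\in(0,1]$ such that $\rho_n(b+N^{-1})=O(n^{-\gamma})$ and, for all $j\ge1$ and all intervals $J,J'\subseteq\mathbb R$,
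$$\mathbb P(R_0\le h,\ R_j\le h,\ T_0\in J,\ T_j\in J')\le\rho_n\,\phi\,(|J|\wedge1)(|J'|\wedge1).$$

**(A6)** The sequence is quasi-associated, and $\chi_r=O(r^{-a})$ for some $a>20(\nu+5)/\gamma$.

The next assumption is used only for the limit law of the maximal deviation.

**(A7)** $N/L\to\infty$, $Lh^{\gamma_1}\to0$ and $\sqrt{NL}\,\mathrm{Bias}_n\to0$.

### 3.2. Comments on the Assumptions

By (A2), $\mathrm{Bias}_n=O(h^{\gamma_1}+b^{\gamma_2\wedge1})$. This improves to $O(h^{\gamma_1}+b^2)$ if $k$ is even and $g^s$ is twice continuously differentiable. Assumption (A3) allows the indicator kernel, and the last part of (A4) holds for large $\nu$ when $\phi_s$ is Hölder continuous near $0$. Note that $b\ge1/n$ and $L\le\log n$ for large $n$.

Suppose that the conditional densities of $T_0$, $T_j$ and $(T_0,T_j)$ given $(S_0,S_j)$ are uniformly bounded. Then one may take
$$\rho_n=C\max\Big\{\phi,\ \sup_{j\ge1}\mathbb P(R_j\le h\mid R_0\le h)\Big\}.$$
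In particular, if $b$ and $1/N$ decay polynomially in $n$, (A5) needs no condition on the joint small-ball probabilities.

In [1], $\phi=O(h)$ and $n\phi h^2\to0$, and the joint small-ball probabilities are $O(\phi^2)$. With the bounded densities above, this gives $\rho_n=O(n^{-1/3})$. So (A4)–(A6) hold with $\nu=2$ and $\gamma=1/3$ when $K$ is globally Lipschitz, as the proofs in [1] require. We make two additions to the assumptions listed there. The first is the compact support of $H'$. The second is the control of the responses in (A5), which [1] uses implicitly in its inequality (A12). We have not tried to optimize the exponent in (A6).

### 3.3. Main Results

#### 3.3.1. Comparison with an Independent Sample

Fix any constant $c_0>0$. A *band* is a pair of deterministic functions
$$c^-:\mathcal S\to[0,c_0]\cup\{-\infty\},\qquad c^+:\mathcal S\to[0,c_0]\cup\{+\infty\}.$$
They may depend on $n$ and need not be continuous. Put
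$$\mathcal E(\delta)=\{c^-(t)-\delta\le\widehat\lambda^s(t)\le c^+(t)+\delta\ \text{ for all }t\in\mathcal S\}.$$

**Theorem 1.** *Assume (A1)–(A6).*

*(a) If $N\delta_n\to\infty$ and $\delta_n\ge n^{-\gamma/25}N^{-1/2}$, then, uniformly over all bands,*
$$\mathbb P^*(\mathcal E(-\delta_n))-o(1)\le\mathbb P(\mathcal E(0))\le\mathbb P^*(\mathcal E(\delta_n))+o(1).$$

*(b) If $N/L\to\infty$, then*
$$\sup_{c^-,c^+}\big|\mathbb P(\mathcal E(0))-\mathbb P^*(\mathcal E(0))\big|\longrightarrow0 .$$

The proof rests on three lemmas, all under (A1)–(A6). Let $\widehat\omega_q=(n\phi)^{-1}\sum_iW_i^q$.

**Lemma 1.** *Uniformly on $\mathcal S$, $\mathbb EB=n\phi\,\omega_1\{1-G^s+O(h^{\gamma_1}+b)\}$. Under $\mathbb P^\circ$, $\sup_{\mathcal S}|B-\mathbb EB|=O_P(\sqrt{n\phi})$. Under $\mathbb P$, for every constant $C$,*
$$\sup_{\mathcal S}\Big|\frac{B}{n\phi\,\omega_1}-(1-G^s)\Big|=O_P(L^{-2}+h^{\gamma_1}),\qquad \sum_{q\ge1}\frac{C^q}{q!}|\widehat\omega_q-\omega_q|=O_P(L^{-2}).$$

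**Lemma 2.** *Let $M$ be the supremum of $\pm\{A(t)-bc^\pm(t)B(t)\}$ over both signs and all $t$ at which $c^\pm(t)$ is finite. If $\Delta_n\to\infty$ and $\Delta_n\ge cn^{-\gamma/25}\sqrt N$, then, uniformly over all bands,*
$$\mathbb P^*(M\le-\Delta_n)-o(1)\le\mathbb P(M\le0)\le\mathbb P^*(M\le\Delta_n)+o(1).$$

**Lemma 3.** *Let $N/L\to\infty$, $\Delta_n\to\infty$ and $\Delta_n=o(\sqrt{N/L})$. Uniformly over sets $\mathcal T\subseteq\mathcal S$, functions $d:\mathcal T\to\mathbb R$ and signs $\varsigma$,*
$$\mathbb P^\circ\Big(\Big|\sup_{t\in\mathcal T}\varsigma\{A(t)-d(t)\}\Big|\le\Delta_n\Big)\to0 .$$

**Proof of Theorem 1.** By Lemma 1 and (2), $cN\le bB\le CN$ on $\mathcal S$ with probability tending to one under each of the three laws. On this event,
$$\mathcal E(0)=\{M\le0\},\quad \{M\le cN\delta_n\}\subseteq\mathcal E(\delta_n),\quad \mathcal E(-\delta_n)\subseteq\{M\le-cN\delta_n\}.$$
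Part (a) follows from Lemma 2.

For (b), take
$$\delta_n=\max\{N^{-3/4}L^{-1/4},\,n^{-\gamma/25}N^{-1/2}\},\qquad \Delta_n=N\delta_n+b^{1/4}\sqrt N .$$
Then $\Delta_n\to\infty$ and $\Delta_n=o(\sqrt{N/L})$. By Lemma 1, $b\sup|B-\mathbb EB|\le\Delta_n$ with $\mathbb P^\circ$-probability tending to one. Hence, outside a negligible event, $\mathcal E(\delta_n)\setminus\mathcal E(-\delta_n)$ implies that for one of the two signs
$$\Big|\sup_t\pm\{A(t)-bc^\pm(t)\mathbb EB(t)\}\Big|\le C\Delta_n .$$
Lemma 3 gives $\mathbb P^\circ(\mathcal E(\delta_n))-\mathbb P^\circ(\mathcal E(-\delta_n))\to0$ uniformly. Now use (a) and (2). □

#### 3.3.2. Asymptotic Normality

**Theorem 2.** *Under (A1)–(A6), for each $t\in\mathcal S$,*
$$\frac{\sqrt N\,\{\widehat\lambda^s(t)-\lambda_n(t)\}}{\sigma_n(t)}\xrightarrow{\mathcal D}\mathcal N(0,1).$$
*If $\sqrt N\,\mathrm{Bias}_n\to0$, then $\lambda_n$ may be replaced by $\lambda^s$.*

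**Proof.** Write
$$\widehat\lambda^s-\lambda_n=\frac{A-\mathbb EA}{bB}+\lambda_n\Big(\frac{\mathbb EB}{B}-1\Big).$$
Under $\mathbb P^\circ$, the last term is $O_P(\sqrt{b/N})$ by Lemma 1, and $bB=N\omega_1(1-G^s)(1+o_P(1))$. The variable $A(t)$ is compound Poisson with bounded jumps and variance $Nv_2g^s(t)(1+o(1))\to\infty$, so it is asymptotically normal. This proves the claim under $\mathbb P^\circ$, and by (2) under $\mathbb P^*$.

Apply Theorem 1(a) to the band whose only finite value is $c^+(t)=\lambda_n(t)+x\sigma_n(t)/\sqrt N$. The choice $\delta_n=\max\{N^{-3/4},n^{-\gamma/25}N^{-1/2}\}=o(N^{-1/2})$ gives the claim under $\mathbb P$. □

#### 3.3.3. The Maximal Deviation

For $\lambda>0$ define the statistic
$$D_n(t,\lambda)=\sup_{\vartheta\in\mathbb R}\Big\{\vartheta A(t)-\lambda b\,(1-\widehat G^s(t))\sum_{i=1}^n\int\big(e^{\vartheta W_ik(y)}-1\big)\,dy\Big\}.$$
It depends only on the data and the kernels and bandwidths. Put
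$$\ell_n=\log\frac{\Theta|\mathcal S|}{\pi b},\qquad \Gamma_n(t)=\frac{\sqrt2\,v_3}{3\,v_2^{3/2}}\sqrt{\frac{L^3}{Ng^s(t)}} .$$

**Theorem 3.** *Assume (A1)–(A7), and let $x\in\mathbb R$.*

*(i) We have*
$$\mathbb P\Big(\sup_{t\in\mathcal S}D_n(t,\lambda^s(t))\le\ell_n+x\Big)\to\exp(-e^{-x}).$$

*(ii) We have*
$$\mathbb P\Big(\sup_{\mathcal S}\frac{N(\widehat\lambda^s-\lambda^s)^2}{2\sigma_n^2}\le\ell_n+x\Big)-\exp\Big(-\frac{e^{-x}}{|\mathcal S|}\int_{\mathcal S}\cosh\Gamma_n(t)\,dt\Big)\to0 .$$
*This probability tends to $\exp(-e^{-x})$ if and only if $N/L^3\to\infty$. It tends to $0$ if $N/L^3\to0$.*

*(iii) $\sqrt{N/(2L)}\,\sup_{\mathcal S}|\widehat\lambda^s-\lambda^s|/\sigma_n\to1$ in probability.*

The first condition in (A7) is necessary even for uniform consistency.

**Proposition 1.** *Under (A1)–(A6), if $\liminf N/L<\infty$, then $\sup_{\mathcal S}|\widehat\lambda^s-\lambda^s|$ does not tend to $0$ in probability.*

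Define
$$\Psi(\vartheta)=\sum_{q\ge2}\frac{v_q\vartheta^q}{q!},\qquad \Psi^*(y)=\sup_\vartheta\{\vartheta y-\Psi(\vartheta)\}.$$
Since $\omega_1^q\le\omega_q\le1$, the function $\Psi$ is convex with $c\le\Psi''\le C$ on $[-1,1]$. For small $y$, the supremum is therefore attained at $\vartheta=O(|y|)$, and uniformly in $n$
$$\Psi^*(y)=\frac{y^2}{2v_2}-\frac{v_3y^3}{6v_2^3}+O(y^4),\qquad |(\Psi^*)'(y)|\asymp|y|.\tag{3}$$
The next two lemmas assume (A1)–(A7).

**Lemma 4.** *Let $J\subseteq\mathcal S/b$ be a closed interval with $2\le|J|\le6$. Let $t_J\in bJ$, $g=g^s(t_J)$, $\varsigma=\pm1$ and $c\le\Upsilon/\sqrt{NL}\le C$. Uniformly in these choices,*
$$\mathbb P^\circ\Big(\sup_{bJ}\varsigma(A-\mathbb EA)>\Upsilon\Big)=(1+o(1))\frac{\Theta|J|}{2\pi}\exp\Big\{-Ng\,\Psi^*\Big(\frac{\varsigma\Upsilon}{Ng}\Big)\Big\}.$$

**Lemma 5.** *Let $z^\pm=1\pm y_n^\pm\sqrt{L/N}$. Here the $y_n^\pm:\mathcal S\to[c,C]$ are continuous, and their oscillation on intervals of length $6b$ is uniformly $o(1/L)$. Put*
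$$\Sigma_n=\frac{\Theta}{2\pi b}\sum_\pm\int_{\mathcal S}\exp\{-Ng^s(t)\Psi^*(\omega_1(z^\pm(t)-1))\}\,dt .$$
*Then $\mathbb P(z^-\lambda^s\le\widehat\lambda^s\le z^+\lambda^s\text{ on }\mathcal S)-e^{-\Sigma_n}\to0$.*

**Proof of Theorem 3.** For $u\asymp\sqrt L$, apply Lemma 5 with $z^\pm=1\pm u\sigma_n/(\lambda^s\sqrt N)$. Since $\sigma_n^2/(\lambda^s)^2=v_2/(\omega_1^2g^s)$, expansion (3) gives
$$Ng^s\,\Psi^*(\omega_1(z^\pm-1))=\frac{u^2}2\mp(1+o(1))\frac{v_3u^3}{6v_2^{3/2}\sqrt{Ng^s}}=\frac{u^2}{2}(1+o(1)).\tag{4}$$
For $u=(1+\eta)\sqrt{2L}$ with $0<\eta<1$ we get $\Sigma_n\to0$. For $u=(1-\eta)\sqrt{2L}$ we get $\Sigma_n\to\infty$. This proves (iii).

For $u^2=2(\ell_n+x)\sim2L$, (4) gives
$$\Sigma_n=\frac{e^{-x}}{2|\mathcal S|}\sum_\pm\int_{\mathcal S}e^{\pm(1+o(1))\Gamma_n(t)}dt,\qquad \Gamma_n(t)\asymp\sqrt{L^3/N}.$$
Along subsequences where $L^3/N$ is bounded, the $o(1)$ terms are negligible. Along subsequences where it diverges, both terms in (ii) tend to $0$. This proves (ii).

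For (i), let $z=\widehat\lambda^s/\lambda^s$ and $D^\circ_n=Ng^s\Psi^*(\omega_1(z-1))$. Let $z^-<1<z^+$ solve $Ng^s\Psi^*(\omega_1(z^\pm-1))=\ell_n+x$. By (3) and (A2), Lemma 5 applies, and $\Sigma_n=e^{-x}$. By convexity of $\Psi^*$, (i) holds with $D_n^\circ$ in place of $D_n$.

Let $\widehat\Psi$ be $\Psi$ with $\widehat\omega_q$ in place of $\omega_q$. Then
$$\sum_i\int(e^{\vartheta W_ik}-1)=n\phi\{\vartheta\widehat\omega_1+\widehat\Psi(\vartheta)\},$$
so that
$$D_n(t,\lambda^s(t))=N\lambda^s(t)(1-\widehat G^s(t))\,\widehat\Psi^*(\widehat\omega_1(z(t)-1)).$$
By Lemma 1, $\lambda^s(1-\widehat G^s)=g^s+o_P(1/L)$ uniformly, $\widehat\omega_1=\omega_1+o_P(1/L)$, and $|\widehat\Psi-\Psi|\le o_P(1/L)\vartheta^2$ on $[-1,1]$. With probability tending to one, both Legendre suprema are attained at $\vartheta=O(|y|)$. Hence $|\widehat\Psi^*(y)-\Psi^*(y)|\le o_P(1/L)y^2$ for small $y$. Using (3) and (iii),
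$$\sup_t|D_n(t,\lambda^s(t))-D_n^\circ(t)|\le o_P(1/L)\,N\sup_{\mathcal S}(z-1)^2=o_P(1).\qquad\square$$

## 4. Application

### 4.1. Confidence Bounds

**Corollary 1.** *Assume (A1)–(A7), let $0<\alpha<1$, and put*
$$\mathcal B_n(t)=\{\lambda>0:\ D_n(t,\lambda)\le\ell_n-\log(-\log(1-\alpha))\}.$$
*Each $\mathcal B_n(t)$ is an interval, and $\mathbb P(\lambda^s(t)\in\mathcal B_n(t)\text{ for all }t\in\mathcal S)\to1-\alpha$.*

**Proof.** The function $D_n(t,\cdot)$ is a supremum of affine functions, so it is convex. The limit is Theorem 3(i). □

The band requires no estimate of the small-ball probability or of the dependence, and no resampling. For $K=\mathbb 1_{[0,1]}$ the statistic is simply
$$D_n(t,\lambda)=\sup_\vartheta\Big\{\vartheta A(t)-\lambda bB(t)\int(e^{\vartheta k}-1)\Big\}.$$

### 4.2. An Infinite-Dimensional Example

Let $\mathcal H=L^2[0,1]$, and let $(S_i)$ be the stationary solution of
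$$S_i=\varrho S_{i-1}+\sqrt{1-\varrho^2}\,\mathsf B_i,\qquad 0<\varrho<1,$$
with independent Brownian motions $\mathsf B_i$. Let $T_i=\langle S_i,v\rangle+\epsilon_i$, where $v\in\mathcal H$ and the $\epsilon_i$ are independent standard normal variables, independent of $(S_i)$. Take $s=0$, $K=\mathbb 1_{[0,1]}$ and an even $k$ satisfying (A3).

Gaussian systems are quasi-associated [22], and $\chi_r=O(\varrho^r)$ in the Karhunen–Loève basis. Assumption (A2) holds with $\gamma_1=\gamma_2=1$. The variable $\|S_0\|^2$ is a weighted sum of independent $\chi^2_1$ variables and has a bounded density, so $\nu=2$ is admissible. Gaussian hypercontractivity [23, Chapter 11] gives
$$\mathbb P(R_0\le h,R_j\le h)\le\phi^{2/(1+\varrho)},$$
so we may take $\rho_n=\phi^{(1-\varrho)/(1+\varrho)}$. Finally, $-\log\phi_0(r)\sim1/(8r^2)$ as $r\to0$ [24].

Choose $b=1/\log n$, and choose $h$ so that $\phi=(\log n)^{3/2}/n$. Then
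$$h\asymp(\log n)^{-1/2},\quad N=\sqrt{\log n},\quad L=\log\log n,\quad \mathrm{Bias}_n=O(h).$$
All of (A1)–(A7) hold.

In this model no bandwidths satisfy the conditions of [1]. Indeed, $n\phi\to\infty$ forces $h^2\ge c/\log n$. The condition $n\phi h^2\to0$ then gives $N=o(\log n)$, whereas [1] needs $N/\log^5n\to\infty$.

## 5. Conclusion and Some Perspectives

Under (A1)–(A6) and $N/L\to\infty$, the dependence has no asymptotic effect on the probability of any bounded deterministic band for the hazard estimator. With undersmoothing, this leads to computable bands of exact asymptotic level throughout the range of uniform consistency.

The results concern a fixed covariate value and uncensored responses. The uniform rate in Theorem 3(iii) holds in probability, so it complements the pointwise almost complete rate of [1] without replacing it. The smallest admissible exponent in (A6) and the finite-sample accuracy of the bands are not studied here.

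## Appendix A

Put $m=\lceil n^{\gamma/10}\rceil$. By (A6), $\chi_m=O(n^{-10-2\nu-\eta})$ for some $\eta>0$.

If $K(1)=0$, let $w_i=W_i$. Otherwise let $w_i=W_i\min\{1,n^\nu(h-R_i)_+\}$. Then $w_i$ is a $Cn^\nu$-Lipschitz function of $S_i$. By (A4), $\mathbb P(w_0\ne W_0)=o(1/n)$, so $w_i=W_i$ for all $i\le n$ with probability tending to one under $\mathbb P$ and $\mathbb P^*$.

**Proof of Lemma 1.** We have $B(t)=\int k(y)\widetilde B(t-by)\,dy$, where $\widetilde B(t)=\sum_iW_i\mathbb 1\{T_i>t\}$. This and (A2) give the formula for $\mathbb EB$. Under $\mathbb P^\circ$, the process $\widetilde B$ has independent increments and variance at most $n\phi$. Doob's inequality gives the second claim.

Let $F:\mathbb R\to[0,1]$ be $C/b$-Lipschitz. Use (A5) for lags below $m$ and (1) for the other lags. This gives
$$\mathrm{Var}\Big(\frac1{n\phi}\sum_iw_i^qF(T_i)\Big)\le\frac{1+4m\rho_n}{n\phi}+\frac{Cq^2n^{2\nu}\chi_m}{n\phi^2}\le Cq^2(b+n^{-9\gamma/10}).$$
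The last bracket is smaller than every negative power of $L$. Replacing $w_i$ by $W_i$ changes the mean by $o(1/(n\phi))=o(b)$.

Taking $F=1$ proves the claim on $\widehat\omega_q$. For $B$, apply Chebyshev's inequality with deviation $L^{-2}$ on a grid of $\mathcal S$ with mesh $L^{-2}$. Between grid points, use that $B$ is monotone and $G^s$ is Lipschitz. □

**Proof of Lemma 2.** We may replace $W_i$ by $w_i$. Write $\Delta=\Delta_n$, and let $|\cdot|$ denote the maximum norm on vectors.

*Step 1: discretization.* For every sample of size $n$, the function $(t,d)\mapsto A(t)-bdB(t)$ is Lipschitz, with constant $Cn/b$ in $t$ and $nb$ in $d$. So we can select $p=O(n^2)$ of the constraints, with times $t_l$, values $d_l$ and signs $\varsigma_l$, such that $M$ is within $O(1)$ of the largest coordinate of $\sum_iX_i$. Here $X_i=(f_l(Z_i))_{l\le p}$ and
$$f_l(Z_i)=\varsigma_lw_i\Big[k\Big(\frac{t_l-T_i}b\Big)-bd_l\Big\{1-H\Big(\frac{t_l-T_i}b\Big)\Big\}\Big].$$
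Each $f_l$ is $Cn^\nu$-Lipschitz, and
$$|f_l(Z_i)|\le C\,\mathbb 1\{R_i\le h\}\big(\mathbb 1\{|T_i-t_l|\le b\}+b\big).\tag{5}$$

*Step 2: smoothing.* Let $\beta=12\log n/\Delta$. Then $\beta=o(\log n)$ and $\beta\le Cn^{\gamma/25}N^{-1/2}\log n$. For a real $x_0$, put
$$F(x)=\exp\Big(-\sum_le^{\beta(x_l-x_0)}\Big).$$
We have $F(x)=1-O(1/n)$ if $\max_l x_l\le x_0-\Delta/4$, and $F(x)\le e^{-n^3}$ if $\max_l x_l\ge x_0+\Delta/4$. Let $X_i^*$ be independent copies of $X_1$, independent of the sample. Taking $x_0=\Delta/4$ and $x_0=-3\Delta/4$, we see that it suffices to prove
$$\mathbb EF\Big(\sum X_i\Big)-\mathbb EF\Big(\sum X_i^*\Big)\to0\tag{6}$$
uniformly.

Let $\pi_l(x)=e^{\beta x_l}/\sum_je^{\beta x_j}$ and $\pi_{ll'}=\pi_l\pi_{l'}+\mathbb 1\{l=l'\}\pi_l$. Then $\sum_{l,l'}\pi_{ll'}=2$. Direct differentiation shows that $F$ and $\pi_{ll'}$ are $C\beta$-Lipschitz for $|\cdot|$, and that
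$$|\partial_l\partial_{l'}F(x+z)|\le\beta^2\pi_{ll'}(x+z)\le\beta^2e^{4\beta|z|}\pi_{ll'}(x).\tag{7}$$

*Step 3: replacement.* Fix $i$, and omit indices below $1$. Put
$$V=\sum_{i-m\le j<i}X_j,\quad V'=\sum_{i-2m\le j<i-m}X_j,\quad U'=\sum_{j<i-2m}X_j+\sum_{j>i}X_j^*,\quad U=U'+V'.$$
Define
$$Q_i(Y)=F(U+V+Y)-F(U+V)-F(U+Y)+F(U).$$
By telescoping, the left side of (6) equals
$$\sum_i\mathbb E\{F(U+X_i)-F(U+X_i^*)\}+\sum_i\mathbb E\{Q_i(X_i)-Q_i(X_i^*)\}.\tag{8}$$

*Step 4: the first sum in (8).* Let $\bar T_i$ be the projection of $T_i$ onto $[t_0-1,t_1+1]$. Then $X_i=\xi(w_i,\bar T_i)$ for a $Cn$-Lipschitz map $\xi$ on a fixed rectangle. On this rectangle take the piecewise bilinear partition of unity $(\psi_\alpha)$ with mesh of order $n^{-3}$. It has $O(n^6)$ members, each $Cn^3$-Lipschitz. Let $\xi_\alpha$ be the value of $\xi$ at node $\alpha$. Then
$$F(U+X_i)=\sum_\alpha\psi_\alpha(w_i,\bar T_i)F(U+\xi_\alpha)+O(\beta n^{-2}),$$
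and likewise for $X_i^*$. So the $i$th term equals
$$\sum_\alpha\mathrm{Cov}\big(\psi_\alpha(w_i,\bar T_i),F(U+\xi_\alpha)\big)+O(\beta n^{-2}).$$
Condition on the starred variables and apply (1). Each covariance is at most $C\beta n^{3+2\nu}\chi_m$. The first sum is thus $O(\beta n^{10+2\nu}\chi_m+\beta/n)=o(1)$.

*Step 5: clusters.* Let $\Xi_i=\max_l\sum_{i-2m\le j<i}|f_l(Z_j)|$. We find events $\Omega_i$ on which $\beta\Xi_i=o(\log n)$ uniformly, and such that $\sum_i\mathbb P(\Omega_i^c)\to0$.

If $N\ge m^3$, then always
$$\beta\Xi_i\le C\beta m\le Cn^{\gamma/25-\gamma/20}\log n\to0,$$
and we let $\Omega_i$ be the whole space.

Suppose $N<m^3$, and call $j\in[i-2m,i)$ a *hit* if $R_j\le h$. Let $\Omega_i^c$ be the event that one of the following occurs:

- two hits have their responses in a common interval $[t-b,t+b]$ with $t\in\mathcal S$;
- there are at least two hits and $2mb>1$.

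On $\Omega_i$, (5) gives $\Xi_i\le C$, so $\beta\Xi_i=o(\log n)$. There are $O(1/b)$ intervals of length $4b$ such that each $[t-b,t+b]$ lies in one of them. By (A5), the first event has probability at most $Cm^2\rho_n\phi b$. The second has probability at most $Cm^2\rho_n\phi\cdot mb$. Hence
$$\sum_i\mathbb P(\Omega_i^c)\le Cm^3\rho_nN\le Cm^9\rho_n/N=O(n^{-\gamma/10}).$$

*Step 6: the second sum in (8).* Let $Y$ be $X_i$ or $X_i^*$. We always have $|Q_i(Y)|\le2$, and
$$Q_i(Y)=\int_0^1\!\!\int_0^1\nabla^2F(U'+V'+rV+r'Y)[V,Y]\,dr\,dr'.$$
Since $|Y|\le C$, inequality (7) gives, on $\Omega_i$,
$$|Q_i(Y)|\le n^{o(1)}\beta^2\sum_{i-m\le j<i}\sum_{l,l'}\pi_{ll'}(U')\,|f_l(Z_j)|\,|Y_{l'}|.$$
By (5) and (A5), $\mathbb E|f_l(Z_j)||Y_{l'}|\le C\rho_n\phi b^2$. For $Y=X_i^*$ this uses independence and $\phi\le\rho_n$.

The unstarred indices in $U'$ lie at distance more than $m$ from $j$ and from $i$. By (1), conditionally on the starred variables,
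$$\mathbb E\,\pi_{ll'}(U')|f_l(Z_j)||Y_{l'}|\le C\rho_n\phi b^2\,\mathbb E\pi_{ll'}(U')+C\beta n^{2\nu}\chi_m .$$
Summing over $l,l',j$ and $i$ gives
$$\sum_i\mathbb E|Q_i(Y)|\le o(1)+n^{o(1)}m\{N\beta^2\rho_nb+n^{5+2\nu}\chi_m\}.$$
The first term in braces contributes $n^{\gamma/10+2\gamma/25-\gamma+o(1)}\to0$, and the second also contributes $o(1)$. This proves (6). □

From now on we work under $\mathbb P^\circ$ unless stated otherwise. The points $(y,w)=(T_i/b,W_i)$ with $R_i\le h$ form a Poisson process $\Pi$ with a finite intensity $\Lambda$, and
$$A(b\tau)=\int wk(\tau-y)\,d\Pi .$$
Let $\mu$ be the law of $W_0$ given $R_0\le h$, and put $\varepsilon_n=h^{\gamma_1}+b^{\gamma_2}$. By (A2), for $t\in\mathcal S$ and $|y-t/b|\le C$,
$$\Lambda(dy,dw)=(1+O(\varepsilon_n))\,Ng^s(t)\,dy\,\mu(dw).\tag{9}$$

**Proof of Lemma 3.** Write $\Delta=\Delta_n$, and let $M'$ be the supremum in the statement. Since $A$ is continuous, we may replace the graph of $d$ by a countable dense subset. Let $E=\{M'\le\Delta\}$, and let $P(\alpha)$ be the probability of $E$ when the intensity is $\alpha\Lambda$, $\frac12\le\alpha\le2$.

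Cover $\mathcal S/b+[-1,1]$ by $O(1/b)$ disjoint unit intervals $J$. Let $\xi_J$ be the centered number of points with $y\in J$. Differentiating the Poisson likelihood, as in the Margulis–Russo formula, gives
$$P'(\alpha)=\alpha^{-1}\sum_J\mathbb E_\alpha[\xi_J\mathbb 1_E].$$
Let $E_J\supseteq E$ be the event that the constraints hold at all $t\in\mathcal T$ with $\mathrm{dist}(t/b,J)>1$. It is independent of $\xi_J$, so
$$\mathbb E_\alpha[\xi_J\mathbb 1_E]=-\mathbb E_\alpha[\xi_J\mathbb 1_{E_J\setminus E}].$$
If a constraint fails at $t$, then $E_J$ can hold only for the at most four intervals within distance $1$ of $t/b$. Therefore
$$|P'(\alpha)|\le8\,\mathbb E_\alpha\max_J|\xi_J|\le C\sqrt{NL}.\tag{10}$$
The last bound follows from $\mathbb E_\alpha e^{\pm\vartheta\xi_J}\le e^{CN\vartheta^2}$ with $\vartheta=\sqrt{L/N}$.

Let $\delta=C_1\Delta/N$ with $C_1$ large. On $\{|M'|\le\Delta\}$, let $t^*$ be the first point, in a fixed enumeration of $\mathcal T$, with $\varsigma\{A(t^*)-d(t^*)\}>-2\Delta$.

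If $\varsigma=1$, add an independent Poisson process with intensity $\delta\Lambda$. Given $\Pi$, the increase of $A(t^*)$ has mean at least $6\Delta$ and variance $O(\Delta)$. For large $n$ it exceeds $3\Delta$ with probability at least $1/2$, and then $E$ fails. Adding points cannot make $E$ hold when it failed before. Hence
$$\mathbb P^\circ(|M'|\le\Delta)\le2\{P(1)-P(1+\delta)\}.$$

If $\varsigma=-1$, delete each point independently with probability $\delta$. We first note that $\inf_{\mathcal S}A\ge cN$ with probability tending to one. Indeed, $k\ge c$ on an interval of some length $2c'$. In a partition into $O(1/b)$ cells of length $c'$, each cell has total weight at least $cN$ except with probability $e^{-cN}$, and $N/L\to\infty$.

On this event, the decrease of $A(t^*)$ has conditional mean $\delta A(t^*)\ge6\Delta$ and variance at most $C\delta A(t^*)$. As before,
$$\mathbb P^\circ(|M'|\le\Delta)\le2\{P(1)-P(1-\delta)\}+o(1).$$
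In both cases, (10) gives the bound $C\Delta\sqrt{L/N}+o(1)\to0$. □

## Appendix B

We use three known results.

**(B1) Berry–Esseen bound.** Let $\xi$ be bounded with values in $\mathbb R$ or $\mathbb R^2$, and let the eigenvalues of $\int\xi\xi^\top d\Lambda$ be at least $c$. On convex sets, the law of $\int\xi\,d(\Pi-\Lambda)$ is within $C\int|\xi|^3d\Lambda$ of the centered normal law with the same covariance. This follows from [19] by splitting $\Pi$ into $r$ independent copies with intensity $\Lambda/r$ and letting $r\to\infty$.

**(B2) Harris–FKG inequality** [20, Theorem 20.4]. An increasing event and a decreasing event of a Poisson process are nonpositively correlated.

**(B3) Poisson approximation** [21, Theorem 1]. Let each event $E_j$ of a finite family be independent of $\{E_i:|i-j|>1\}$. Put $p_j=\mathbb P(E_j)$ and $\Sigma=\sum_j p_j$. Then
$$\Big|\mathbb P\Big(\bigcap_j E_j^c\Big)-e^{-\Sigma}\Big|\le3\max_jp_j+\frac2\Sigma\sum_j\mathbb P(E_j\cap E_{j+1}).$$

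**Proof of Lemma 4.** We argue along arbitrary sequences of the parameters and of $\tau\in J$, which gives uniformity. Put $\Lambda_0=Ng\,dy\,\mu(dw)$ and
$$f_\tau(y,w)=\frac{\varsigma wk(\tau-y)}{\sqrt{Ngv_2}},\qquad X(\tau)=\int f_\tau\,d(\Pi-\Lambda),\qquad u=\frac{\Upsilon}{\sqrt{Ngv_2}} .$$
Then $u\to\infty$, $u/\sqrt N\to0$ and $\varepsilon_nu^2\to0$. Let $f'_\tau$ be the $\tau$-derivative, defined with a bounded Borel version of $k'$. The paths of $X$ are Lipschitz, with derivative $X'(\tau)=\int f_\tau'\,d(\Pi-\Lambda)$ almost everywhere. Moreover,
$$|f_\tau|+|f'_\tau|\le\frac C{\sqrt N},\quad\int f_\tau^2d\Lambda_0=1,\quad\int f_\tau'^2d\Lambda_0=\Theta^2,\quad\int f'_\tau\,\Phi(f_\tau)\,d\Lambda_0=0$$
for every continuous $\Phi$. The last integrand is an exact derivative in $y$.

*Step 1: tilting.* Let $\psi(\theta)=\int(e^{\theta f_\tau}-1-\theta f_\tau)d\Lambda_0$, and let $\theta$ solve $\psi'(\theta)=u$. Then $\theta\sim u$, and
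$$I:=\theta u-\psi(\theta)=Ng\,\Psi^*(\varsigma\Upsilon/(Ng)).$$
Let $\mathbb P_\tau$ have density proportional to $e^{\theta X(\tau)}$. Under $\mathbb P_\tau$, the process $\Pi$ is Poisson with intensity $\Lambda_\tau=e^{\theta f_\tau}\Lambda$, which is $(1+o(1))\Lambda_0$ near $J$. By (9), $\log\mathbb Ee^{\theta X(\tau)}=\psi(\theta)+O(\varepsilon_nu^2)$. Put $x=\theta(X(\tau)-u)$ and $\zeta=X'(\tau)$. For every $Y\ge0$,
$$\mathbb EY=(1+o(1))e^{-I}\,\mathbb E_\tau[Ye^{-x}].\tag{11}$$

*Step 2: the tilted mean.* For $|d|\le6$, (9) gives $\mathbb E_\tau X(\tau+d)=\mathsf m(d)+o(1/u)$, where
$$\mathsf m(d)=\int f_{\tau+d}(e^{\theta f_\tau}-1)\,d\Lambda_0 .$$
Likewise $\mathbb E_\tau\zeta=o(1)$. We have $\mathsf m(0)=u$ and $\mathsf m'(0)=0$. Integration by parts in $y$ gives
$$\mathsf m''(d)=-\theta\int f'_{\tau+d}f'_\tau e^{\theta f_\tau}d\Lambda_0=-u\Big\{\frac1{\kappa_2}\int k'(y+d)k'(y)\,dy+o(1)\Big\}.$$
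Also $\mathsf m(d)=u\{\kappa_2^{-1}\int k(y+d)k(y)dy+o(1)\}$. This autocorrelation is continuous, and it is below $1$ for $d\neq0$. Using the first formula for small $d$ and the second for the other $d$, we obtain
$$u\{\mathsf m(r/u)-u\}\to-\tfrac12\Theta^2r^2\ \text{ for fixed }r,\qquad \mathsf m(d)\le u-cud^2\ \text{ for }|d|\le6.\tag{12}$$

*Step 3: two local estimates.* Under $\mathbb P_\tau$, the covariance matrix of $(X(\tau),\zeta)$ tends to $\mathrm{diag}(1,\Theta^2)$. By (B1) and $\theta/\sqrt N\to0$, for a bounded interval $I_1$ and any interval $I_2$,
$$\theta\,\mathbb P_\tau(x\in I_1,\zeta\in I_2)\to\frac{|I_1|}{\sqrt{2\pi}}\,\mathbb P(\Theta\mathsf Z\in I_2),\tag{13}$$
where $\mathsf Z$ is standard normal.

Write $\langle\xi\rangle=\int\xi\,d(\Pi-\Lambda_\tau)$. Let $\xi$ be supported near $J$, with $|\xi|\le1$ and $\int\xi^2d\Lambda_0\le C$. For every interval $I_1$ of length $1$,
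$$\theta\,\mathbb E_\tau[e^{\langle\xi\rangle};\,x\in I_1]\le C.\tag{14}$$
To see this, note that $\mathbb E_\tau e^{\langle\xi\rangle}\le C$. Tilting again by $e^{\langle\xi\rangle}$ gives the intensity $e^\xi\Lambda_\tau\asymp\Lambda_0$. Under that law, (B1) bounds the probability of $\{x\in I_1\}$ by $C/\theta+C/\sqrt N$.

*Step 4: upper bound.* Let $\tau_0$ be the left endpoint of $J$, and fix $0<\delta<1$. If $\sup_JX>u$ and $X(\tau_0)\le u-\delta/\theta$, then the path crosses the strip $(u-\delta/\theta,u]$ upwards. In that case
$$\int_JX'(\tau)_+\mathbb 1\{u-\delta/\theta<X(\tau)\le u\}\,d\tau\ge\delta/\theta .$$
By (11) and (14) with $\xi=0$, $\mathbb P^\circ(X(\tau_0)>u-\delta/\theta)\le Ce^{-I}/\theta$. Inequality (14) with $\xi=f'_\tau$ provides uniform integrability in (13), so
$$\frac\theta\delta\,\mathbb E_\tau[\zeta_+;-\delta<x\le0]\to\frac{\Theta}{2\pi}.$$
Markov's inequality and (11) now give
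$$\limsup e^I|J|^{-1}\,\mathbb P^\circ(\sup_JX>u)\le e^\delta\frac{\Theta}{2\pi}.$$
Let $\delta\to0$.

*Step 5: lower bound.* Let $\ell$ be the Lebesgue measure of $\{\tau\in J:X(\tau)>u\}$. By continuity of the paths and Fubini's theorem,
$$\mathbb P^\circ(\sup_JX>u)=\int_J\mathbb E[\ell^{-1};X(\tau)>u]\,d\tau .\tag{15}$$
For $\tau\in J$ we have
$$u\ell\le\widetilde\ell:=\int_{|r|\le6u}\mathbb 1\{X(\tau+r/u)>u\}\,dr .$$
Fix $\bar x>0$, and let $\mathbb Q=\theta\,\mathbb P_\tau(\,\cdot\,\cap\{0<x\le\bar x\})$. By (13), the mass of $\mathbb Q$ is bounded.

For fixed $r$, put $\xi_r=u(f_{\tau+r/u}-f_\tau)-rf'_\tau$. By Step 2,
$$u\{X(\tau+r/u)-X(\tau)\}=r\zeta-\tfrac12\Theta^2r^2+\langle\xi_r\rangle+o(1).$$
We have $\sup|\xi_r|\to0$. Also $\int\xi_r^2d\Lambda_0\to0$, because difference quotients of $k$ converge to $k'$ in $L^2$. Applying (14) to arbitrarily large fixed multiples of $\pm\xi_r$ shows that $\langle\xi_r\rangle\to0$ in $\mathbb Q$-measure. Together with (13), this shows that the two events
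$$\{X(\tau+r/u)>u\}\quad\text{and}\quad\{x+r\zeta-\tfrac12\Theta^2r^2>0\}\tag{16}$$
differ by a set of vanishing $\mathbb Q$-measure.

Both events have $\mathbb Q$-measure at most $Ce^{-c|r|}$ for $1\le|r|\le6u$, with $C$ depending on $\bar x$. For the second event this holds for all $|r|\ge1$, by (14) with $\xi=\pm f_\tau'$. For the first, take $\xi=u(f_{\tau+r/u}-f_\tau)/|r|$. By (12), the event and $x\le\bar x$ together force $\langle\xi\rangle\ge c|r|-C$, and (14) applies.

Integrating (16) over $r$, dominated convergence gives $\widetilde\ell-\ell_0\to0$ in $L^1(\mathbb Q)$, where
$$\ell_0=\mathrm{Leb}\{r:x+r\zeta-\tfrac12\Theta^2r^2>0\}=\frac2{\Theta^2}\sqrt{\zeta^2+2\Theta^2x}.$$
Apply (13) to the bounded continuous function $e^{-x}/(\ell_0+\eta)$. Then let $\eta\to0$ and $\bar x\to\infty$. This yields
$$\liminf\theta\,\mathbb E_\tau[e^{-x}/\widetilde\ell;\,x>0]\ge\frac1{\sqrt{2\pi}}\,\frac\Theta2\,\mathbb E(\mathsf Z^2+2\mathsf E)^{-1/2}=\frac{\Theta}{2\pi}.$$
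Here $\mathsf E$ is an independent standard exponential variable. Thus $\mathsf Z^2+2\mathsf E$ is $\chi^2_3$, and the expectation equals $\sqrt{2/\pi}$. Combining this with (11), (15) and $\theta\sim u$ gives the lower bound. □

**Proof of Lemma 5.** By Theorem 1(b) and (2), we may work under $\mathbb P^\circ$. Lemma 1 and (A7) give, uniformly on $\mathcal S$,
$$\frac{\widehat\lambda^s}{\lambda^s}=\frac A{\mathbb EA}\big\{1+o_P((NL)^{-1/2})\big\}.$$
Divide $\mathcal S/b$ into consecutive intervals $J$ of a common length in $[2,3]$, and choose $t_J\in bJ$. On $bJ$ we have $\mathbb EA=N\omega_1g^s(t_J)(1+O(\varepsilon_n))$, and $\varepsilon_nL\to0$.

Up to an event of vanishing probability, the event in the lemma therefore lies between two events of the form $\bigcap_J(E_J^+\cup E_J^-)^c$. Here
$$E_J^\pm=\Big\{\sup_{bJ}\pm(A-\mathbb EA)>\Upsilon_J^\pm\Big\},\qquad \Upsilon_J^\pm=N\omega_1g^s(t_J)|z^\pm(t_J)-1|+o(\sqrt{N/L}),$$
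and the thresholds are deterministic.

By (3), the exponent in Lemma 4 changes by $o(1)$ if $\Upsilon$ changes by $o(\sqrt{N/L})$ or $t_J$ changes by $O(b)$. Hence
$$\sum_J\{\mathbb P^\circ(E_J^+)+\mathbb P^\circ(E_J^-)\}=(1+o(1))\Sigma_n,$$
and each term tends to $0$ uniformly.

Let $J,J'$ be adjacent. Apply Lemma 4 to $J\cup J'$ with the larger of the two thresholds. This gives
$$\mathbb P^\circ(E_J^\pm\cup E_{J'}^\pm)\ge(1+o(1))\{\mathbb P^\circ(E_J^\pm)+\mathbb P^\circ(E_{J'}^\pm)\},$$
so $\mathbb P^\circ(E_J^\pm\cap E_{J'}^\pm)=o(\mathbb P^\circ(E_J^\pm))$. Since $wk\ge0$, the events $E_J^+$ are increasing and the events $E_J^-$ are decreasing. By (B2), $\mathbb P^\circ(E_J^+\cap E_{J'}^-)\le\mathbb P^\circ(E_J^+)\mathbb P^\circ(E_{J'}^-)$ for all $J,J'$.

Finally, $E_J^+\cup E_J^-$ is independent of the events attached to the nonadjacent intervals, because they involve disjoint parts of $\Pi$. By (B3), both bounding events have probability
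$$e^{-(1+o(1))\Sigma_n}+o(1)=e^{-\Sigma_n}+o(1).\qquad\square$$

**Proof of Proposition 1.** Pass to a subsequence on which $N\le C_1L$. Choose at least $c/b$ points $t_j\in\mathcal S$ spaced $2b$ apart. Under $\mathbb P^\circ$, the variables $A(t_j)$ are independent.

Fix a large $N_0\ge5C_1$, and split $\Pi$ into $\lfloor N/N_0\rfloor$ independent, identically distributed Poisson processes. The contribution of each to $A(t_j)$ has mean and variance of order $N_0$. By (B1), it exceeds its mean by one standard deviation with probability at least $1/10$. So there is a fixed $\eta>0$, of order $N_0^{-1/2}$, such that
$$\mathbb P^\circ\{A(t_j)\ge(1+3\eta)\mathbb EA(t_j)\}\ge10^{-N/N_0}\ge b^{1/2}.$$
With probability tending to one, this event occurs for some $j$. Lemma 1 and $\mathrm{Bias}_n\to0$ then give $\mathbb P^\circ(\sup_{\mathcal S}\widehat\lambda^s/\lambda^s>1+2\eta)\to1$.

Apply (2) and Theorem 1(a) with $c^+=(1+\eta)\lambda^s$, $c^-=-\infty$ and $\delta_n=N^{-1/2}$. Along the subsequence, $\mathbb P(\sup_{\mathcal S}\widehat\lambda^s/\lambda^s>1+\eta)\to1$. □
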